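# Unknown Variance Meets SGD: A Constant-Factor Kalman Gain for Gaussian Noise in Dimension Three and Above

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is a filter for the gradient. Its best gain depends on the variance of each stochastic gradient, which is not observed. Yao et al. proposed to compute the gain from the current innovation instead. We determine when this idea can succeed under Gaussian noise whose variance changes arbitrarily from step to step.

We give a filter that stores one vector and one scalar, and that needs the drift level of the signal but no noise level. If every noise covariance has effective rank at least three, its cumulative mean square prediction error is within an absolute constant of an oracle benchmark that uses all the variances. This holds both for a Gaussian random walk and for any signal with bounded increments.

For the random walk with isotropic noise, the benchmark is the Kalman filter and the threshold is exact. No filter achieves a constant factor in dimension one or two, and element-wise filters lose a power of the horizon in every dimension. In dimension $d\ge3$, with slow drift and variances in an arbitrary fixed compact range, the best possible factor is $\sqrt{d/(d-2)}$, and our filter attains it.

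Used as a step size, the same form of gain gives complexity bounds governed by a harmonic mean of the variances. These cover smooth non-convex problems and, for isotropic noise, Lipschitz convex problems.

## 1. Introduction

An optimizer with momentum must decide at each step how far to trust the newest gradient. A small gain averages out noise but lags behind the true gradient. A large gain follows the gradient but passes the noise through. When the noise variances are known, the Kalman recursion [1] settles this trade-off.

In training they are not known, and they may differ greatly between consecutive mini-batches. Yao et al. [2] asked for a gain that adapts to them without the prior settings of a Kalman filter. Their optimizer, SGDF, uses in each coordinate a gain of the form
$$K_t=\frac{s_t}{s_t+(g_t-m_t)^2}.$$
The unusual feature is that one squared innovation stands in for the variance of the current gradient. Their derivation of optimality treats this quantity as the true variance. It therefore leaves open whether one sample per variance can replace knowledge of the variances.

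There are two obstacles. The gain is correlated with the noise that it multiplies, so a step need not reduce the error on average. Also, a filter that has lost the signal sees large innovations, takes them for noise, and ignores the observations that would correct it.

We show that both obstacles can be overcome when the innovation is measured by its Euclidean norm in at least three dimensions, and that they cannot be overcome in fewer. As in [2], the noise is Gaussian. Our contributions are the following.

- We prove a constant-factor oracle inequality for every horizon and every variance process, including adaptively chosen ones. It requires noise of effective rank at least three and a known drift level (Theorem 4.2).
- For a random walk in isotropic noise, we prove that a constant factor is impossible for linear filters, for element-wise filters, and for all filters in dimension at most two (Theorem 3.3).
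- In the same model with $d\ge3$, we find the exact price of unknown variances over compact variance ranges in the slow-drift limit. It is $\sqrt{d/(d-2)}$ (Theorems 3.3 and 4.3).
- Without knowing the variances, we match up to constants the standard bounds for SGD with steps tuned to each variance. We assume isotropic noise with $d\ge3$ in the convex case, and effective rank at least three in the non-convex case (Sec. 4.3).

## 2. Related Works

**Adaptive and Robust Filters.** Adaptive Kalman filters estimate noise covariances that are constant [3] or follow a dynamic model [4, 5]. Score-function filters use a known noise law [6, 7]. The algorithms closest to ours are SGDF [2, 8], from which we take the form of the gain, and WoLF [9]. WoLF multiplies a nominal noise precision by $(1+\|r\|^2/c^2)^{-1}$, where $r$ is the innovation and $c$ is fixed. Its guarantee is that one outlier has bounded influence. To our knowledge, no earlier filter has been shown to compete with the Kalman filter on every variance sequence.

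**One Sample per Variance.** Chierichetti et al. [10] studied a fixed mean observed with unknown, unequal variances. They nearly matched the known-variance rate in logarithmic dimension and proved a polynomial gap in dimension one. Compton and Valiant [11] matched that rate, with the best sample omitted, up to logarithmic factors in dimension two. See also [12, 13]. These are batch estimators of a constant, whereas we track a moving signal recursively and lose no logarithm. Our two-variance lower bound follows the constructions of [10, 12]. The condition $\operatorname{tr}\Sigma>2\|\Sigma\|$ behind our upper bound is familiar from Stein estimation [14].

**Optimization under Changing Noise.** Known variances can be built into the step sizes through the classical bounds [15, 16], and exact designs appear in [17]. Zhang et al. [18] estimate the noise level from past gradients under a bound on its total variation. We need no regularity in time, but we assume more about the shape of the noise.

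## 3. The Unknown Variance Dilemma

### 3.1 Bias and Variance

We first fix the model and the benchmark. Proofs for this section are in Appendix A.

**Definition 3.1.** A signal in $\mathbb R^d$ is observed through
$$x_0=0,\qquad x_{t+1}=x_t+w_t,\qquad g_t=x_t+z_t\quad(t\ge1).$$
Let $\mathcal F_t$ contain everything determined before $z_t$ is drawn, including $x_t$. Given $\mathcal F_t$, the noise is $z_t\sim\mathcal N(0,\Sigma_t)$, where $\Sigma_t$ is $\mathcal F_t$-measurable. Write $R_t=\operatorname{tr}\Sigma_t$. There are two drift models, each with a known level $q>0$.

- *Random walk* ($\nu=1$): $w_t\sim\mathcal N(0,\frac qdI)$ is independent of $(\mathcal F_t,z_t)$.
- *Bounded drift* ($\nu=2$): $\|w_t\|^2\le q$, and $w_t$ may depend arbitrarily on the past.

A *filter* computes an estimate $m_t$ of $x_t$ from $g_1,\dots,g_{t-1}$ without access to the covariances.

Bounded drift describes optimization. If $x_t=\nabla f(\theta_t)$, $f$ is $L$-smooth, and the steps have length at most $\alpha$, then one may take $q=L^2\alpha^2$.

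Put $u\oplus v=(u^{1/\nu}+v^{1/\nu})^\nu$. The *oracle gain* and *oracle error* are
$$k_t=\frac{p_t}{p_t+R_t},\qquad p_1=q,\qquad p_{t+1}=\big((1-k_t)p_t\big)\oplus q .$$
A *momentum schedule* is a rule $m_{t+1}=(1-h_t)m_t+h_tg_t$ with $m_1=0$ and deterministic $h_t\in[0,1]$.

**Lemma 3.2.** Suppose the $R_t$ are deterministic, and allow schedules to depend on them.

1. For the random walk, $p_t$ is the least value of $\mathbb E\|m_t-x_t\|^2$ over all momentum schedules. If $\Sigma_t=(R_t/d)I$, it is the Kalman error, which no estimator improves.
2. For bounded drift, every momentum schedule has $\mathbb E\|m_t-x_t\|^2\ge p_t/2$ for all $t$ on the signal $x_t=t\sqrt q\,v$, where $\|v\|=1$.

### 3.2 What Cannot Be Achieved

The *standard model* is the random walk with deterministic $\Sigma_t=(R_t/d)I$. In this model, the *price* of a filter on a set of variances $\mathcal R$ is
$$\Gamma_T(\mathcal R)=\sup_{R_1,\dots,R_T\in\mathcal R}\frac{\sum_{t\le T}\mathbb E\|m_t-x_t\|^2}{\sum_{t\le T}p_t}.$$
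We write $\Gamma_T$ when $\mathcal R=[0,\infty)$. A filter is *element-wise* if each coordinate of its estimate uses only that coordinate of the observations.

**Theorem 3.3.** In the standard model:

1. Every linear filter with deterministic coefficients has $\Gamma_T\ge(T+1)/4$.
2. Every element-wise filter has $\Gamma_T\ge T^{1/7}/20$. For $d=1$ this covers all filters.
3. Let $c<\sqrt{d/(d-2)}$ if $d\ge3$, and let $c$ be any finite number if $d\le2$. There is a compact interval $\mathcal R\subset(0,\infty)$ such that, for every small enough $q$ and then every large enough $T$, all filters have $\Gamma_T(\mathcal R)\ge c$.

The first part covers every preset momentum schedule, and the second covers the estimator in SGDF. A filter with bounded price must therefore be nonlinear and must pool coordinates.

## 4. Method

We keep the form of the SGDF gain but pool the innovation over all coordinates. We also feed the filtered estimate back into the state and let $s_t$ follow a Riccati-type recursion.

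> **Algorithm 1: Norm-Gain Filter (NGF)**
>
> **Input:** drift level $q$, drift type $\nu$, rank parameter $\rho\ge3$
>
> **Init:** $\kappa\leftarrow1-2/\rho$, $\;m_1\leftarrow0$, $\;s_1\leftarrow\kappa q$
>
> **for** $t=1,2,\dots$ **do**
>
> $\qquad K_t\leftarrow\dfrac{s_t}{s_t+\|g_t-m_t\|^2}$
>
> $\qquad m_{t+1}\leftarrow m_t+K_t(g_t-m_t)$
>
> $\qquad s_{t+1}\leftarrow\dfrac{s_t}{1+\kappa K_t}\oplus\kappa q$

### 4.1 NGF Overview

The scalar $s_t$ is the filter's assessment of its own squared error. It shrinks when an observation is used and grows with the drift. Each step costs $O(d)$ operations.

The parameter $\rho$ is a lower bound on the effective rank of the noise. With $\|\cdot\|$ the operator norm, we assume
$$\operatorname{tr}\Sigma_t\ge\rho\,\|\Sigma_t\|\quad\text{for all }t. \tag{1}$$
For isotropic noise one may take $\rho=d$.

### 4.2 Fusion of Gaussians with Unknown Variance

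The first lemma handles the correlation between the gain and the noise.

**Lemma 4.1.** Let $z\sim\mathcal N(0,\Sigma)$ with $R=\operatorname{tr}\Sigma\ge\rho\|\Sigma\|$ and $\rho>2$, and put $\kappa=1-2/\rho$. Fix $e\in\mathbb R^d$ and $s>0$. Let $r=z-e$, $K=s/(s+\|r\|^2)$ and $\bar K=\mathbb EK$. Then
$$\mathbb E[Kr]=-Me,\qquad \kappa\bar K I\preceq M\preceq\bar K I,$$
for a symmetric matrix $M$, which is a multiple of $I$ if $\Sigma$ is. Moreover,
$$K^2\|r\|^2\le sK,\qquad \bar K\ge\frac{s}{s+\|e\|^2+R}.$$

In particular,
$$\mathbb E\|e+Kr\|^2\le\|e\|^2-\bar K\,(2\kappa\|e\|^2-s). \tag{2}$$
The unknown variance affects the speed $\bar K$, but it does not affect the sign of the last term. This leads to the main result.

**Theorem 4.2 (Oracle inequality).** There is an absolute constant $C$ with the following property. In either drift model, if (1) holds with $\rho\ge3$, then NGF satisfies, for all $T\ge1$,
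$$\mathbb E\sum_{t=1}^T\|m_t-x_t\|^2\le C\,\mathbb E\sum_{t=1}^Tp_t .$$

The variances may be zero or arbitrarily large, and they may depend on the filter's past errors. The benchmark is evaluated along their realized values. Together with Theorem 3.3, this shows that **in the standard model, a price bounded uniformly in $q$ and $T$ is achievable if and only if $d\ge3$.**

The theorem also permits missing observations, with $K_t=k_t=0$ at such steps. This handles initialization under bounded drift. If one only knows $\|x_1\|\le n\sqrt q$ for an integer $n$, one can prepend $n-1$ missing observations. The recursions then start from $s=\kappa qn^2$ and $p=qn^2$, and the bound gains an additive term $Cqn^3$.

Under slow drift the same algorithm attains the optimal constant.

**Theorem 4.3 (Exact price).** Consider the standard model with $d\ge3$, and run NGF with $\rho=d$. For every compact interval $\mathcal R\subset(0,\infty)$,
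$$\limsup_{q\to0}\ \sup_{T\ge q^{-1/2}}\Gamma_T(\mathcal R)\le\sqrt{\frac d{d-2}} .$$

NGF does not use $\mathcal R$. By Theorem 3.3, no smaller constant holds for all $\mathcal R$, even for filters that know $\mathcal R$. The proofs are in Appendices B and C.

### 4.3 Convex and Non-convex Convergence

We now let the gain scale the parameter step, and we hold $s$ constant. The gradients are $g_t=\nabla f(\theta_t)+z_t$, with noise as in Definition 3.1. Assume $\sum_t(1+R_t)^{-1}=\infty$ almost surely. Both methods stop at
$$\tau=\min\{t:K_1+\dots+K_t\ge N\}.$$
They return $\hat\theta=\theta_t$ with probability proportional to $K_t$ among $t\le\tau$. Proofs are in Appendix D.

**Theorem 4.4 (Convex case).** Let $d\ge3$ and $\Sigma_t=(R_t/d)I$. Let $f$ be convex, with subgradients bounded by $G$ and a minimizer within distance $D$ of $\theta_1$. Set $N=1+18D^2G^2/\varepsilon^2$ and
$$K_t=\frac{G^2}{G^2+\|g_t\|^2},\qquad\theta_{t+1}=\theta_t-\frac{D}{G\sqrt{N+1}}K_tg_t .$$
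Then $\tau<\infty$ almost surely, $\mathbb Ef(\hat\theta)-\min f\le\varepsilon$, and
$$\mathbb E\sum_{t\le\tau}\frac{G^2}{G^2+R_t}\le4N .$$

**Theorem 4.5 (Non-convex case).** Let (1) hold with $\rho=3$. Let $f$ be $L$-smooth with $f(\theta_1)-\inf f\le\Delta$. Set $N=1+72L\Delta/\varepsilon^2$. Update $K_t$ and $m_t$ as in NGF with $s_t\equiv\varepsilon^2/48$, and put
$$\theta_{t+1}=\theta_t-\frac{K_t}{12L}m_t .$$
Then $\tau<\infty$ almost surely, $\mathbb E\|\nabla f(\hat\theta)\|^2\le\varepsilon^2$, and
$$\mathbb E\sum_{t\le\tau}\frac{\varepsilon^2}{\varepsilon^2+R_t}\le144N .$$

Up to constants, these are the budgets that the classical bounds [15, 16] give with known variances and steps proportional to $1/(G^2+R_t)$ and $1/(\varepsilon^2+R_t)$.

For example, suppose the $R_t$ are identically distributed and each is independent of the earlier steps. Wald's identity turns Theorem 4.5 into $\mathbb E\tau\le144N\mathcal H/\varepsilon^2$, where $\mathcal H$ is the harmonic mean of $\varepsilon^2+R_t$. The usual constant-step SGD bound has the arithmetic mean in its place. The harmonic mean is finite even for isotropic multivariate Cauchy noise, which is a Gaussian scale mixture.

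## 5. Limitations and Future Work

The drift level must be supplied. The constant in Theorem 4.2 is not optimized, and the exact constant is proved only for slow drift. We claim no lower bounds for the optimization problems of Sec. 4.3, and we report no experiments.

Some restriction on the shape of the noise is necessary in every dimension. To see this, take two independent random walks, and show one at even times and the other at odd times. Either can play the signal. When the other walk is due, at offset $b$ from the signal, let the noise be $b$ with probability $1-\eta$ and $-b(1-\eta)/\eta$ otherwise, where $\eta=1/(2T)$. This noise is conditionally centered, and $p_t\le2q$. With probability at least $1/2$ no rare value occurs, and then the two scenarios give the same observations. So every filter has cumulative error at least $qT^2/8$ in one of them. The weakest sufficient condition on the noise remains open.

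## 6. Conclusion

Under Gaussian noise of effective rank at least three and a known drift level, one innovation per step replaces knowledge of all the variances at a constant cost. For a random walk in isotropic noise, three is the exact threshold, and the slow-drift cost is $\sqrt{d/(d-2)}$. The gain proposed by Yao et al. thus has an optimal form, once it is computed from a norm and paired with a suitable recursion.

## Appendix A. Benchmark and Lower Bounds (Section 3 in main paper)

### A.1 Proof of Lemma 3.2

We use two elementary facts about nonnegative numbers:
$$\min_{h}\{(1-h)^2P+h^2R\}=\frac{PR}{P+R},\qquad\sqrt{(u+v)^2+y^2}\le u+\sqrt{v^2+y^2}. \tag{3}$$

For the random walk, the error of a schedule obeys $P_{t+1}=(1-h_t)^2P_t+h_t^2R_t+q$. By (3) it is minimized by $h_t=k_t$. For isotropic noise this schedule is the Kalman filter, which computes the posterior mean.

For the signal $x_t=t\sqrt q\,v$, the squared bias is $qA_t^2$ and the variance is $V_t$, where
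$$A_1=1,\quad A_{t+1}=(1-h_t)A_t+1,\qquad V_1=0,\quad V_{t+1}=(1-h_t)^2V_t+h_t^2R_t .$$
Induction with (3) gives $\sqrt{p_t}\le\sqrt qA_t+\sqrt{V_t}$. Hence $p_t\le2(qA_t^2+V_t)$. ∎

For $\nu=1$, the value $p_t$ is nondecreasing in each $R_i$. Write $p_t[R]$ for its value when all variances equal $R$. This sequence increases to $(q+\sqrt{q^2+4qR})/2$, and it gains at least $3q/4$ per step while it is below $\sqrt{qR}/2$. Therefore
$$\tfrac12\min\{qt,\sqrt{qR}\}\le p_t[R]\le q+\sqrt{qR},\qquad\lim_{t\to\infty}p_t[R]\ge\sqrt{qR}. \tag{4}$$

### A.2 Proof of Theorem 3.3

We draw the variances i.i.d. The price is at least the expected numerator divided by the expected denominator.

**Linear filters.** Let $R_t$ be uniform on $\{0,2V\}$. The error of a linear filter is affine in the variances. Its average therefore equals its error at constant variance $V$, which is at least $p_t[V]$. This tends to $qt$ as $V\to\infty$. Meanwhile $p_t$ is at most $q$ times the time since the last exact observation or the start, so $\mathbb Ep_t\le2q$. This proves part 1.

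**Two general bounds.** Now let $R_t\in[R_-,R_+]\subset(0,\infty)$. Let $\varphi$ be the marginal density of $z_t$, and put
$$J=\mathbb E\|\nabla\log\varphi(z_t)\|^2,\qquad H=1/\mathbb E[1/R_t].$$

We use the van Trees inequality [19, 20]. For a Gaussian prior with precision matrix $\Lambda$ and a smooth positive likelihood with finite, constant Fisher information matrix $\mathcal I$, it states that every estimator has error second-moment matrix at least $(\Lambda+\mathcal I)^{-1}$.

Apply it to $(x_1,\dots,x_t)$. By rotational symmetry, each observation contributes $(J/d)I$ to $\mathcal I$. Thus $\Lambda+\mathcal I$ is the posterior precision in the Gaussian model with $R\equiv d^2/J$, and
$$\mathbb E\|m_t-x_t\|^2\ge p_t[d^2/J]. \tag{5}$$

For the denominator, summing the oracle recursion gives $\sum_{t\le T}p_t^2/(p_t+R_t)\le qT$. Here $R_t$ is independent of $p_t$, and $p_t+R_t\le R_t(1+p_t/R_-)$. Let $\bar p=T^{-1}\sum_{t\le T}\mathbb Ep_t$. Jensen's inequality gives $\bar p^2/(1+\bar p/R_-)\le qH$, so
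$$\bar p\le\sqrt{qH}+qH/R_- . \tag{6}$$

**Element-wise filters.** Both bounds apply to each coordinate separately, so by scaling we may take $d=q=1$. The price is always at least one, so we may assume $T\ge3$.

Put $n=T^{6/7}\ge2$. Let the variance be $v=n$ with probability $1/n$, and $V=n^{7/3}=T^2$ otherwise. The normal densities satisfy $\phi_v/\phi_V\le\sqrt{V/v}$, so
$$J\le\frac4{n^2}\int\frac{(\phi_v')^2}{\phi_V}+2\int\frac{(\phi_V')^2}{\phi_V}\le\frac{4\sqrt{V/v}}{n^2v}+\frac2V=\frac6{T^2}.$$
By (4) and (5), the error at time $t$ is at least $t/5$, so the numerator is at least $T^2/10$. Since $H\le n^2$ and $R_-=n$, (6) bounds the denominator by $2nT$. This proves part 2.

**All filters.** Let the precision $\lambda=d/R_t$ have density proportional to $\lambda^{-2}$ on $[1,n]$. Since $\nabla\log\varphi(z)=-z\,\mathbb E[\lambda\mid z]$,
$$J=\mathbb E\big[\lambda\,\|z\|^2\,\mathbb E[\lambda\mid z]\big].$$
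Put $y=\|z\|^2/2$. Given $z$, the variable $\lambda y$ has density proportional to $u^{d/2-2}e^{-u}$ on $[y,ny]$. Removing the upper cutoff increases its mean, so
$$\|z\|^2\,\mathbb E[\lambda\mid z]\le2\mu(y),\qquad\mu(y)=\frac{\int_y^\infty u^{d/2-1}e^{-u}\,du}{\int_y^\infty u^{d/2-2}e^{-u}\,du}.$$
We have $2\mu(0+)=(d-2)_+$ and $\mu(y)\le C_d(1+y)$.

Under the law weighted by $\lambda/\mathbb E\lambda$, we have $y=\chi_d^2/(2n^U)$, with $U$ uniform on $[0,1]$ and independent of $\chi_d^2$. Dominated convergence gives
$$\limsup_{n\to\infty}J/\mathbb E\lambda\le(d-2)_+ .$$
Choose $n$ so that $\sqrt{d\,\mathbb E\lambda/J}>c$. Since $H=d/\mathbb E\lambda$, the lower bound on the price from (4)–(6) exceeds $c$ for small $q$ and then large $T$. This proves part 3 with $\mathcal R=[d/n,d]$. ∎

## Appendix B. The Oracle Inequality (Theorem 4.2 in main paper)

### B.1 Proof of Lemma 4.1

The last two claims follow from $K^2\|r\|^2=sK(1-K)$ and Jensen's inequality. If $\Sigma=0$, take $M=KI$. Otherwise diagonalize $\Sigma$, with eigenvalues $\lambda_i$ and maximum $\lambda>0$.

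Write $K=s\int_0^\infty e^{-u(s+\|r\|^2)}du$. Gaussian integration gives
$$\bar K=\int_0^\infty\Psi(u)\,du,\qquad\mathbb E[Kr_i]=-e_i\int_0^\infty\frac{\Psi(u)}{1+2u\lambda_i}\,du,$$
where
$$\Psi(u)=s\,e^{-us}\prod_i(1+2u\lambda_i)^{-1/2}\exp\Big(-\frac{ue_i^2}{1+2u\lambda_i}\Big).$$
This defines $M$ and proves $M\preceq\bar KI$. It remains to show $\int\Psi\psi\ge0$ for $\psi(u)=(1+2u\lambda)^{-1}-\kappa$.

Let $\Psi_0(u)=(1+2u\lambda)^{-\rho/2}$. The ratio $\Psi/\Psi_0$ is decreasing, because the exponential factors are nonincreasing and
$$\sum_i\frac{\lambda_i}{1+2u\lambda_i}\ge\frac{\rho\lambda}{1+2u\lambda}.$$
Also,
$$\int_0^\infty\Psi_0\psi=\frac1{\lambda\rho}-\frac{\kappa}{\lambda(\rho-2)}=0 .$$
The function $\psi$ changes sign once, from positive to negative, at some $u_0$. Hence
$$\int\Psi\psi\ge\frac{\Psi(u_0)}{\Psi_0(u_0)}\int\Psi_0\psi=0 .\qquad∎$$

### B.2 The Scalar State Controls the Error

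Write $\mathbb E_t$ for expectation given $\mathcal F_t$, and put
$$e_t=m_t-x_t,\quad r_t=z_t-e_t,\quad a_t=\|e_t\|^2,\quad Z_t=a_t/s_t,\quad W_t=s_t+a_t,\quad\bar K_t=\mathbb E_tK_t .$$
A superscript $+$ denotes the value after the observation and before the drift. Thus $e_t^+=e_t+K_tr_t$ and $s_t^+=s_t/(1+\kappa K_t)$.

In this appendix, $C$ and $c$ are positive absolute constants that may change from line to line. We use $1/3\le\kappa<1$ throughout. Since $\kappa q\le s_t\le qt^\nu$ and $\|K_tr_t\|\le\sqrt{s_t}$, all moments of $W_t$ and $Z_t$ are finite. Sums over $t$ run from $1$ to $T$.

**Lemma B.1.** For $n\in\{1,4\}$ and $b=n+1/\nu$,
$$\mathbb E\sum_t\Big(q^{-1/\nu}\bar K_tW_t^b+s_t^nZ_t^{n+2}+W_t^n\Big)\le C\,\mathbb E\sum_ts_t^n .$$

*Proof.* Put $j=n+2$ and $\Phi=s^b(Z^j+B)$, with $B$ a large absolute constant.

*Observation step.* Write $a^+=s(Z+\delta)$. Lemma 4.1 gives
$$|\delta|\le\sqrt K\,(2\sqrt Z+1),\qquad-2\bar KZ\le\mathbb E_t\delta\le\bar K(1-2\kappa Z). \tag{7}$$
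By the binomial theorem,
$$(Z+\delta)^j\le Z^j+jZ^{j-1}\delta+CK(1+Z)^{j-1},\qquad(Z+\delta)^j\le Z^j+C(1+Z)^{j-1/2}.$$
Since $j-b\le2$ and $b\ge1$,
$$\frac{\Phi^+}{s^b}=(Z+\delta)^j(1+\kappa K)^{j-b}+B(1+\kappa K)^{-b}\le(Z+\delta)^j(1+3\kappa K)+B\Big(1-\frac{\kappa K}2\Big).$$
For $B$ large enough, it follows that
$$\mathbb E_t\Phi^+-\Phi\le\bar Ks^b\Big[-(2j-3)\kappa Z^j+C(1+Z)^{j-1/2}-\frac{B\kappa}2\Big]\le-c\,\bar KW^b . \tag{8}$$

*Drift step.* Condition on $(\mathcal F_t,z_t)$, and use primes for time $t+1$. Put $\xi=(\kappa q/s')^{1/\nu}\in(0,1]$ and $Y=a^+/s'$. Then $s^+=s'(1-\xi)^\nu$. Since $\nu(j-b)\ge1$,
$$\Phi^+\ge(s')^b\big[Y^j(1+\xi)+B-B\nu b\,\xi\big].$$
This also holds at $t=0$, with $\Phi_0^+=0$, $Y=0$ and $\xi=1$.

In both drift models,
$$\mathbb E(Z')^j\le Y^j+C\xi(1+Y)^{j-1/2}.$$
For bounded drift this follows from $\sqrt{Z'}\le\sqrt Y+2\xi$. For the random walk, $Z'-Y$ has mean at most $3\xi$ and $i$-th absolute moment at most $C\xi(1+Y)^{i/2}$ for $2\le i\le j$, so the binomial theorem applies.

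Subtracting, and using $\mathbb E(Z')^j\le2Y^j+C$, we obtain
$$\mathbb E\Phi'-\Phi^+\le\xi(s')^b\big(C-\tfrac12Y^j\big)\le(\kappa q)^{1/\nu}(s')^n\big(C-\tfrac14\mathbb E(Z')^j\big). \tag{9}$$

Sum (8) and (9) from $\Phi_0^+=0$ to $\Phi_T^+\ge0$. This bounds the first two terms of the lemma. The third follows from $W^n\le Cs^n(1+Z^{n+2})$. ∎

### B.3 Proof of Theorem 4.2

Put $b=1+1/\nu$, $\mathcal S=\mathbb E\sum_ts_t$ and $\mathcal P=\mathbb E\sum_tp_t$. By Lemma B.1 with $n=1$, it suffices to prove $\mathcal S\le C\mathcal P$.

**Step 1: comparison with a damped oracle.** Let $h_t=\eta k_t$, with $\eta\in(0,1]$ chosen at the end. No constant $C$ below depends on $\eta$.

We have $1/s_t^+=1/s_t+\kappa/(s_t+\|r_t\|^2)$. So (3) gives, on every path,
$$s_t^+\le(1-h_t)^2s_t+3h_t^2(s_t+\|r_t\|^2)\le(1-h_t)^2s_t+6\eta h_tY_t,\qquad Y_t:=W_t+k_t\|z_t\|^2 .$$
Define $A_1=1$, $v_1=0$ and
$$A_{t+1}=(1-h_t)A_t+1,\qquad v_{t+1}=(1-h_t)v_t+h_tY_t .$$
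Induction, using (3) when $\nu=2$, gives $s_t^{1/\nu}\le q^{1/\nu}A_t+(6\eta v_t)^{1/\nu}$. Hence
$$s_t\le2qA_t^\nu+12\eta v_t .$$

Take independent uniform variables $U_t$ on $[0,1]$, independent of the process. *Mark* a time $1\le t<T$ if $U_t<h_t$. Let $t_1<\dots<t_M$ be the marks. Put $t_0=0$, $t_{M+1}=T$ and $n_i=t_{i+1}-t_i$, and treat time $0$ as a mark with $Y_0=0$.

Given the process, $A_t$ is the expected time since the last mark strictly before $t$, and $v_t$ is the expected value of $Y$ at that mark. By Jensen's inequality,
$$\mathcal S\le2\mathcal G+12\eta\,\mathbb E\sum_{i\ge1}n_iY_{t_i},\qquad\mathcal G:=q\,\mathbb E\sum_{i\ge0}n_i^{\nu+1}. \tag{10}$$

**Step 2: the gaps.** Condition on the process, and first consider the denser marks $U_t<k_t$. Let $\ell_l$ be their gaps, and let $\alpha_t$ be the time since the last such mark before $t$. For $1\le i\le t$,
$$\pi_i:=\Pr(\alpha_t\ge i)=\prod_{t-i<u<t}(1-k_u).$$
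Unrolling the oracle recursion gives $(p_t/q)^{1/\nu}=\sum_i\pi_i^{1/\nu}$. Therefore $\mathbb E\alpha_t^\nu\le p_t/q$. This is an equality for $\nu=1$. For $\nu=2$ it follows from $\pi_{\max(i,i')}\le\sqrt{\pi_i\pi_{i'}}$. Also, $\sum_l\ell_l^{\nu+1}\le3\sum_t\alpha_t^\nu$.

The marks of Step 1 arise by keeping each denser mark independently with probability $\eta$. If $g$ gaps merge into one of length $n$, then $n^{\nu+1}\le g^2\sum\ell^{\nu+1}$, where the sum is over those gaps. For a fixed original gap, $g$ is stochastically dominated by a sum of two geometric variables of parameter $\eta$, so $\mathbb Eg^2\le8/\eta^2$. Thus
$$\mathcal G\le24\eta^{-2}\mathcal P . \tag{11}$$

**Step 3: the noise term in $Y$.** Considering separately $X\le qn^\nu$ and $X>qn^\nu$ gives
$$nX\le qn^{\nu+1}+q^{-1/\nu}X^b . \tag{12}$$
Since $\mathbb E_t\|z_t\|^4\le3R_t^2$, $b\le2$ and $k_tR_t\le p_t$, we have $\mathbb E_t(k_t\|z_t\|^2)^b\le3p_t^b$.

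Put $u_t=(p_t/q)^{1/\nu}$. Then $u_1=1$ and $(u_{t+1}-1)^{\nu+1}\le(1-k_t)u_t^{\nu+1}$. Summing gives
$$\sum_tk_tu_t^{\nu+1}\le\sum_t\big[u_t^{\nu+1}-(u_t-1)^{\nu+1}\big]\le3\sum_tu_t^\nu ,$$
that is, $\sum_tk_tp_t^b\le3q^{1/\nu}\sum_tp_t$. Time $t$ is marked with conditional probability $h_t\le k_t$, so (12) yields
$$\mathbb E\sum_{i\ge1}n_ik_{t_i}\|z_{t_i}\|^2\le\mathcal G+9\mathcal P . \tag{13}$$

**Step 4: the state term in $Y$.** Let $\Delta_t=W_{t+1}-W_t$. We first check that
$$W_t\,|\mathbb E_t\Delta_t|+\mathbb E_t\Delta_t^2\le CW_t^2\big(\bar K_t+(q/W_t)^{1/\nu}\big). \tag{14}$$
By (7), the observation part of $\Delta_t$ has conditional mean at most $C\bar K_tW_t$ in absolute value, and square at most $CK_tW_t^2$. For the drift part, note that $W_t^+\le CW_t$ and $q\le3W_t$. Under the random walk, this part has mean $(1+\kappa)q$ and second moment at most $CqW_t$. Under bounded drift, its absolute value is at most $C\sqrt{qW_t}$. This proves (14).

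Add all the $U_t$ to every $\mathcal F_t$. The marks become stopping times, and (14) is unaffected.

Call gap $i\ge1$ *unstable* if $W_t$ leaves $[W_{t_i}/2,\,2W_{t_i}]$ at some $t\in(t_i,t_{i+1}]$. Let $\zeta_i$ be the first such time, or $t_{i+1}$ if there is none. Then
$$\tfrac14W_{t_i}^b\,\mathbf 1\{i\text{ unstable}\}\le W_{t_i}^{b-2}(W_{\zeta_i}-W_{t_i})^2=W_{t_i}^{b-2}\sum_{t_i\le t<\zeta_i}\big[2(W_t-W_{t_i})\Delta_t+\Delta_t^2\big].$$
The event $\{t_i\le t<\zeta_i\}$ lies in $\mathcal F_t$, and on it $W_t$ is within a factor two of $W_{t_i}$. For each $t$ these events are disjoint in $i$. So (14) and Lemma B.1 give
$$\mathbb E\sum_{i\text{ unstable}}W_{t_i}^b\le C\,\mathbb E\sum_t\big(\bar K_tW_t^b+q^{1/\nu}W_t\big)\le Cq^{1/\nu}\mathcal S .$$
On unstable gaps apply (12). On the other gaps use $n_iW_{t_i}\le2\sum_{t_i<t\le t_{i+1}}W_t$ and Lemma B.1. For an absolute constant $C_1\ge1$, we obtain
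$$\mathbb E\sum_{i\ge1}n_iW_{t_i}\le\mathcal G+C_1\mathcal S . \tag{15}$$

**Step 5: absorption.** By (10), (13) and (15),
$$\mathcal S\le26\,\mathcal G+108\,\mathcal P+12\eta C_1\mathcal S .$$
Take $\eta=1/(24C_1)$. Since $\mathcal S$ is finite, (11) gives $\mathcal S\le C\mathcal P$. ∎

## Appendix C. The Exact Constant (Theorem 4.3 in main paper)

Let $\mathcal R=[R_-,R_+]$, and write $\langle X\rangle=T^{-1}\sum_t\mathbb EX_t$. Constants may now depend on $d$ and $\mathcal R$. All limits are as $q\to0$, uniformly in $T$ and in the variance sequence.

Let $\tilde s_t$ be the oracle error with $q$ replaced by $\kappa q$. By (4),
$$c\min\{qt,\sqrt q\}\le\tilde s_t\le C\sqrt q .$$

**Step 1: moments.** Lemma B.1 with $n=4$ gives
$$q^{-1}\langle\bar Ks^5\rangle+\langle s^4Z^6\rangle+\langle W^4\rangle\le C\langle s^4\rangle .$$
Fix a large constant $M$. If $Z\le M$ and $s\ge M\sqrt q$, then for small $q$,
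$$\bar Ks\ge\frac{s^2}{(1+M)s+R_+}\ge\frac{M^2q}{2R_+}.$$
So in all cases
$$s^4\le M^4q^2+\frac{s^4Z^6}{M^6}+\frac{2R_+\bar Ks^5}{M^2q}.$$
For $M$ large enough, averaging gives $\langle s^4\rangle=O(q^2)$. Hence $V_t:=(W_t+\tilde s_t)/\sqrt q$ satisfies $\langle V^4\rangle=O(1)$.

Let $\epsilon_t$ stand for any quantity with $|\epsilon_t|\le\omega(\sqrt qV_t)$, where $\omega$ is bounded, depends only on $d$ and $\mathcal R$, and satisfies $\omega(0+)=0$. The fourth-moment bound implies $\langle V^i|\epsilon|\rangle=o(1)$ for $i\le3$.

**Step 2: the mean gain.** Let $\phi$ be the density of $z_t$. Then
$$\frac{\bar K}s=\int\frac{\phi(r+e)}{s+\|r\|^2}\,dr,\qquad\frac{\mathbb E_tK^2}s=\int\frac{s\,\phi(r+e)}{(s+\|r\|^2)^2}\,dr .$$
Both integrands are at most $\|r\|^{-2}\phi(r+e)$, and $\|r\|^{-2}$ is locally integrable for $d\ge3$. So both integrals are uniformly bounded. As $(s,e)\to0$, dominated convergence shows that they tend to $\mathbb E\|z_t\|^{-2}=1/(\kappa R_t)$ and to $0$. By scaling, the convergence is uniform over $R_t\in\mathcal R$. Thus
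$$\kappa\bar K_t=\frac{s_t}{R_t}(1+\epsilon_t),\qquad\mathbb E_tK_t^2=s_t\epsilon_t . \tag{16}$$

**Step 3: concentration of $s_t$.** Put $Q_t=s_t-\tilde s_t$. Then $Q_1=0$ and $Q_{t+1}=Q_t-J_t$, where
$$J_t=\frac{\kappa s_tK_t}{1+\kappa K_t}-\frac{\tilde s_t^2}{\tilde s_t+R_t}.$$
By (16),
$$\mathbb E_tJ_t=\frac{Q_t(s_t+\tilde s_t)}{R_t}+qV_t^2\epsilon_t,\qquad\mathbb E_tJ_t^2=q^{3/2}V_t^3\epsilon_t .$$
Since $|Q_t|\le s_t+\tilde s_t\le\sqrt qV_t$,
$$\mathbb E_tQ_{t+1}^2\le Q_t^2-\frac{2|Q_t|^3}{R_+}+q^{3/2}V_t^3|\epsilon_t| .$$
Summing gives $\langle|Q|^3\rangle=o(q^{3/2})$.

**Step 4: the error.** By (2) and (16),
$$\mathbb E_ta_{t+1}\le a_t-\frac{2a_ts_t}{R_t}+\frac{s_t^2}{\kappa R_t}+q+qV_t^2|\epsilon_t| .$$
Also $\tilde s_{t+1}\ge\tilde s_t-\tilde s_t^2/R_t+\kappa q$. Put $X_t=\max\{0,\,\mathbb Ea_t-\tilde s_t/\kappa\}$. Then $X_1=0$, and for small $q$,
$$X_{t+1}\le\Big(1-\frac{2\tilde s_t}{R_t}\Big)X_t+\mathbb E\big[C\sqrt q\,V_t|Q_t|+qV_t^2|\epsilon_t|\big].$$
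By Hölder's inequality and Step 3, the last term has time average $o(q)$. Hence $\langle\tilde sX\rangle=o(q)$.

Fix $\eta\in(0,1)$. For $t>\eta/\sqrt q$ we have $\tilde s_t\ge c\eta\sqrt q$. For earlier times, (2) and $s_t^+\le s_t(1-K_t/6)$ show that $\mathbb E(a_t+6s_t)$ grows by at most $7q$ per step, so $X_t\le7\eta\sqrt q$. Therefore $\langle X\rangle\le7\eta\sqrt q+o(\sqrt q)/\eta$. As $\eta$ is arbitrary,
$$\langle a\rangle\le\langle\tilde s\rangle/\kappa+o(\sqrt q). \tag{17}$$

**Step 5: scaling of the benchmark.** Let $F(q)=\sum_tp_t$ with the variances held fixed. Put $\sigma_t=-\sum_{i<t}\log(1-k_i)$. The oracle recursion and its derivative give
$$p_t=q\sum_{i\le t}e^{-(\sigma_t-\sigma_i)},\qquad\frac{\partial p_t}{\partial q}=\sum_{i\le t}e^{-2(\sigma_t-\sigma_i)} .$$
The function $\psi(u)=2e^{-2|u|}-e^{-|u|}$ is positive definite, because its Fourier transform is
$$\hat\psi(y)=\frac{6y^2}{(1+y^2)(4+y^2)}\ge0 .$$
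Since $\psi(0)=1$,
$$2qF'(q)-F(q)=\frac q2\Big(T+\sum_{i,t}\psi(\sigma_t-\sigma_i)\Big)\ge0 .$$
Thus $F(q)/\sqrt q$ is nondecreasing, which gives $\langle\tilde s\rangle\le\sqrt\kappa\,\langle p\rangle$.

By (17), $\langle a\rangle\le\kappa^{-1/2}\langle p\rangle+o(\sqrt q)$. Finally, (4) gives $\langle p\rangle\ge c\sqrt q$ for $T\ge q^{-1/2}$, and $\kappa^{-1/2}=\sqrt{d/(d-2)}$. ∎

## Appendix D. Convergence Analysis (Theorems 4.4 and 4.5 in main paper)

The event $\{t\le\tau\}$ lies in $\mathcal F_t$. Hence $\mathbb E\sum_{t\le\tau}K_tX_t=\mathbb E\sum_{t\le\tau}\bar K_tX_t$ for nonnegative $\mathcal F_t$-measurable $X_t$. In particular, $\mathbb E\sum_{t\le\tau}\bar K_t\le N+1$.

Below we sum up to $\min(\tau,n)$ and let $n\to\infty$ by monotone convergence. In each theorem, the bound on the sum involving $R_t$ forces $\tau<\infty$ almost surely. Then $\sum_{t\le\tau}K_t\ge N$.

### D.1 Convex Case

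Let $\alpha=D/(G\sqrt{N+1})$, and let $\theta^*$ be the minimizer. Apply Lemma 4.1 with $e=-\nabla f(\theta_t)$ and $s=G^2$. By isotropy, $\mathbb E_t[K_tg_t]=c_t\nabla f(\theta_t)$ with $c_t\ge\bar K_t/3$. Convexity gives
$$\mathbb E_t\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-\tfrac23\alpha\bar K_t\big(f(\theta_t)-f(\theta^*)\big)+\alpha^2G^2\bar K_t .$$
Summing,
$$\mathbb E\sum_{t\le\tau}K_t\big(f(\theta_t)-f(\theta^*)\big)\le3DG\sqrt{N+1}\le\varepsilon N .$$
Also $\bar K_t\ge G^2/(2G^2+R_t)$, so
$$\mathbb E\sum_{t\le\tau}\frac{G^2}{G^2+R_t}\le2(N+1)\le4N .$$
These two bounds prove the theorem. ∎

### D.2 Non-convex Case

We add the tracking error to the objective gap, as in [21]. Put $x_t=\nabla f(\theta_t)$, $s=\varepsilon^2/48$ and
$$\Phi_t=4L\big(f(\theta_t)-\inf f\big)+a_t .$$
Since $m_1=0$ and $\|x_1\|^2\le2L\Delta$, we have $\Phi_1\le6L\Delta$.

Smoothness and the identity $2\langle x_t,m_t\rangle=\|x_t\|^2+\|m_t\|^2-a_t$ give
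$$4L\big(f(\theta_{t+1})-f(\theta_t)\big)\le-\frac{K_t}6\big(\|x_t\|^2+\|m_t\|^2-a_t\big)+\frac{K_t}{72}\|m_t\|^2 .$$
Since $\|x_{t+1}-x_t\|\le K_t\|m_t\|/12$ and $K_t^2\|r_t\|^2\le sK_t$,
$$a_{t+1}\le a_t+2K_t\langle e_t,r_t\rangle+K_t\Big(\frac{a_t+\|m_t\|^2}{12}+2s+\frac{\|m_t\|^2}{72}\Big).$$
Add these and apply Lemma 4.1 with $\kappa=1/3$. The coefficient of $\bar K_t\|m_t\|^2$ is $-1/18$, and that of $\bar K_ta_t$ is $-5/12$. Therefore
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\bar K_t\Big(\frac{\|x_t\|^2+a_t}6-2s\Big).$$
Summing gives
$$\mathbb E\sum_{t\le\tau}\bar K_t\big(\|x_t\|^2+a_t\big)\le36L\Delta+12s(N+1)\le\varepsilon^2N . \tag{18}$$

By Lemma 4.1 and $s\le\varepsilon^2$,
$$\bar K_t(\varepsilon^2+a_t)\ge\frac{s(\varepsilon^2+a_t)}{\varepsilon^2+a_t+R_t}\ge\frac{s\,\varepsilon^2}{\varepsilon^2+R_t}.$$
Together with (18), this yields
$$\mathbb E\sum_{t\le\tau}\frac{\varepsilon^2}{\varepsilon^2+R_t}\le\frac{\varepsilon^2(2N+1)}s\le144N .$$
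Thus $\tau<\infty$ almost surely. Dividing (18) by $N$ gives $\mathbb E\|\nabla f(\hat\theta)\|^2\le\varepsilon^2$. ∎
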